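# HOW MANY OBSERVATIONS ARE NEEDED TO CLASSIFY A DIFFUSION PATH?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayes classifier for diffusion paths discriminated by their drift depends on the whole trajectory. We ask how many values of the trajectory must be read to reproduce its performance, when the classifier chooses the observation times and decides when to stop. For any number of classes, we show that an excess risk $\varepsilon$ costs on average $(\sqrt2\,\kappa/3+o(1))\log^{3/2}(1/\varepsilon)$ observations, where $\kappa$ is a weighted mass of the decision boundary. The lower bound covers all sampling rules, and an explicit procedure attains it. The best excess risk with $n$ observations on average is therefore $\exp(-(c+o(1))n^{2/3})$. It becomes $n^{-2k+o(1)}$ if the observations are requested in $k$ rounds, and it is of order $n^{-2}$ if they are taken in chronological order.

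**Keywords:** Multiclass classification, diffusion paths, adaptive sampling, margin condition, lower bounds.

**AMS Subject Classification:** 62M02, 62H30, 62L05

## 1. Introduction

Consider a pair $(X,Y)$, where $X=(X_t)_{t\in[0,T]}$ is a diffusion whose drift depends on a label $Y\in\{1,\dots,K\}$. A classifier $g$ is judged by its excess risk $\mathbb P(g\ne Y)-\mathbb P(g^*\ne Y)$ over the Bayes classifier $g^*$. Even when the drifts are known, $g^*$ is out of reach, because it involves integrals along the path and only finitely many values can be observed.

These values are usually taken on a regular grid. Suppose instead that the trajectory has been archived and that each reading has a cost, as when stored specimens are assayed. The classifier can then read a few values, return to the informative parts of the path, and stop once the label is clear. This paper determines how many readings it needs.

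### 1.1. Motivation and state of the art

Cadre (2013) studies the classification of continuously observed diffusions. Denis, Dion & Martinez (2020), whose model we use, treat the multiclass problem with $n$ equidistant observations and bound the cost of discretization by a multiple of $n^{-1/2}$. A term of the same order appears in the multidimensional bounds of Zhao *et al.* (2026). Progress has mostly concerned the size of the learning sample. Denis *et al.* (2024) give nonparametric rates, and Gadat *et al.* (2020), Ella-Mintsa (2026) and Meng & Reiß (2026) derive fast rates from margin conditions. In none of these works does the classifier choose its observations.

We borrow three ideas. The first is to remove the stochastic integral from the likelihood by Itô's formula and to condition on Brownian bridges, as in Dacunha-Castelle & Florens-Zmirou (1986). The second is that $\int f(t)W_t\,dt$ is best approximated by sampling with density proportional to $|f|^{2/3}$. This goes back to Sacks & Ylvisaker (1966), and Müller-Gronbach (2004) develops it for adaptive approximation of stochastic differential equations. The third is to refine an approximation only when it is close to a threshold. It is used in simulation by Beskos *et al.* (2012), Elfverson *et al.* (2016) and Haji-Ali *et al.* (2022), which are the works closest to our procedure.

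The third idea suggests that a polylogarithmic cost is possible. To our knowledge, the optimal order, its constant and a lower bound valid for all rules were not known.

### 1.2. Main contribution

We give an asymptotic equivalent of the smallest expected number of observations compatible with excess risk $\varepsilon$ (Theorem 3.1). The margin condition that we need is proved rather than assumed, and ties between three or more classes are allowed.

We then identify the source of the gain (Theorem 4.1). Choosing the times adaptively does not improve the order $n^{-2}$ unless the rule may both use a random number of observations and go back in time. When it may, each further round gains a factor $n^{-2}$, up to logarithms.

Finally, the procedure can be run with estimated drifts. A continuous-time plug-in classifier trained on $N$ paths is reproduced with probability $1-1/N$ from $O(\log^{3/2}N)$ values of the new path on average (Corollary 3.2).

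### 1.3. Plan of the paper

Section 2 describes the model and defines $\kappa$. Section 3 contains the main theorem and the procedure, and Section 4 treats constrained rules. An example is computed in Section 5, and Section 6 discusses the scope of the results. All proofs are in Section 7.

## 2. General framework

### 2.1. Model and assumptions

Let $K\ge2$ and $p_i=\mathbb P(Y=i)>0$. Let $W$ be a Brownian motion independent of $Y$, and
$$X_0=x_0,\qquad dX_t=b_Y(X_t)\,dt+dW_t,\qquad t\in[0,T].$$
A known, smooth and elliptic diffusion coefficient reduces to this case by the Lamperti transform. The assumptions then bear on the transformed drifts. Set
$$V_i=\tfrac12(b_i^2+b_i'),\qquad a_i=V_i',\qquad a_{ij}=a_i-a_j .$$

**Assumption 2.1** (Regularity). *Each $b_i$ is of class $C^2$, and both $b_i$ and $a_i$ are globally Lipschitz.*

Let $\mathcal X$ be the space of continuous paths starting at $x_0$, with the uniform norm, and let $\mathbb Q$ be the Wiener measure on it. Define the scores
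$$S_i(x)=\log p_i+\int_{x_0}^{x_T}b_i(u)\,du-\int_0^TV_i(x_t)\,dt,\qquad S_{ij}=S_i-S_j .$$
By the Girsanov and Itô formulas, $X$ has density $Z=\sum_ie^{S_i}$ with respect to $\mathbb Q$, and the posterior probabilities are $\pi_i=e^{S_i}/Z$ (compare Proposition 2.3 of Denis *et al.*, 2020). We take for $g^*(x)$ the smallest maximizer of $i\mapsto S_i(x)$.

Functionals written without argument are evaluated at $X$. The excess risk is $\mathcal E(g)=\mathbb E[\pi_{g^*}-\pi_g]$, and
$$\frac{1-e^{-\ell}}K\le\pi_{g^*}-\pi_g\le\min(\ell,1),\qquad \ell=S_{g^*}-S_g. \tag{2.1}$$

**Assumption 2.2** (Non-degeneracy). *The numbers $a_1(x_0),\dots,a_K(x_0)$ are distinct, and $g^*$ is not constant.*

Some condition of this kind is necessary: if the functions $a_i$ all coincide, then $g^*$ depends on $X_T$ alone. Both assumptions are in force throughout.

### 2.2. Sampling rules

A *sampling rule* observes $X$ at times $t_1,t_2,\ldots\in[0,T]$, in any order. It stops after an almost surely finite number $\nu$ of observations and returns a label $g$. Each time, the decision to stop and the label are measurable functions of the previous observations and of an independent random seed. We study
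$$n^*(\varepsilon)=\inf\{\mathbb E[\nu]:\ \mathcal E(g)\le\varepsilon\}.$$

### 2.3. Mass of the decision boundary

For a bounded path $x$ and $i\ne j$, put $w(x)=1+\|x\|_\infty$ and
$$\psi_{ij}(x,t)=\frac{|a_{ij}(x_t)|^{2/3}}{\sqrt{12}}\Big(\int_0^T|a_{ij}(x_u)|^{2/3}du\Big)^{1/2},\qquad s_{ij}(x)=\int_0^T\psi_{ij}(x,t)\,dt .$$
The functional $s_{ij}$ is continuous and positive on $\mathcal X$. It describes the standard error, about $s_{ij}/m$, with which $m$ well-placed observations determine $S_{ij}$. With $i=g^*(x)$, define
$$\Gamma(x)=\min_{j\ne i}S_{ij}(x),\qquad D(x)=\min_{j\ne i}\frac{S_{ij}(x)}{s_{ij}(x)},\qquad H(x)=\int_0^T\max_{j\ne i}\frac{\psi_{ij}(x,t)}{S_{ij}(x)}\,dt .$$
Since $\psi_{ij}\le Cw$, we have
$$1/D\le H\le Cw/\Gamma. \tag{2.2}$$

**Proposition 2.3.**

1. *For all $r\ge0$, $\mathbb E[w;\ \Gamma\le rw]\le Cr$.*
2. *The following two limits exist, are equal, and belong to $(0,\infty)$:*
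$$\kappa:=\lim_{r\to0}\frac{\mathbb P(D\le r)}r=\lim_{r\to0}\frac{\mathbb P(H\ge1/r)}r .$$
3. *For each $\eta>0$ there is a compact $\mathcal K\subset\mathcal X$ such that $\mathbb P(D\le r,\ X\notin\mathcal K)\le\eta r$ for all $r>0$.*

## 3. Classification procedure

### 3.1. Optimal number of observations

**Theorem 3.1.** *As $\varepsilon\to0$,*
$$n^*(\varepsilon)\sim\frac{\sqrt2}3\,\kappa\,\Big(\log\frac1\varepsilon\Big)^{3/2}.$$
*Equivalently, as $n\to\infty$,*
$$\inf\{\mathcal E(g):\mathbb E[\nu]\le n\}=\exp\Big(-(1+o(1))\Big(\frac{3n}{\sqrt2\,\kappa}\Big)^{2/3}\Big).$$
*In particular, a rule that returns the Bayes label almost surely has $\mathbb E[\nu]=\infty$.*

Informally, a path with $D=r$ must be sampled until its margin equals $\sqrt{2\log(r^2/\varepsilon)}$ standard errors. This takes $r^{-1}\sqrt{2\log(r^2/\varepsilon)}$ observations. Integrating against $\kappa\,dr$ over $\sqrt\varepsilon<r<1$ gives the stated formula.

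### 3.2. Construction

For a finite grid containing $0$ and $T$, let $v(f)$ be the standard deviation of $\int_0^Tf(t)\beta_t\,dt$, where $\beta$ consists of independent Brownian bridges on the cells.

Fix $\eta\in(0,1/2]$ and put $\Lambda=\log(1/\varepsilon)$. The *levels* are the powers of two $m\in[\Lambda,e^{(1+\eta)\Lambda/2}]$, and
$$z(m)=\big(2(1+2\eta)\Lambda-4\log m\big)^{1/2}.$$
The levels are visited in increasing order. Level $m$ has three steps.

1. **Pilot.** Observe $X$ on the regular grid with $m$ cells. Let $\overline X$ be the linear interpolant, $\check X$ the step interpolant using left endpoints, and $i=g^*(\overline X)$. If $\Gamma(\overline X)<\Lambda^{1/4}w(\overline X)/m$, go to the next level.
2. **Refinement.** Put $\lambda(t)=\max_{j\ne i}\psi_{ij}(\check X,t)/S_{ij}(\overline X)$. Split each cell $I$ into $1+\lfloor(1+\eta)z(m)\int_I\lambda\rfloor$ equal parts. Observe $X$ on this grid, and let $\widetilde X$ be the new linear interpolant.
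3. **Test.** With $v$ computed on the refined grid, stop and return $i$ if
$$S_{ij}(\widetilde X)\ge z(m)\,v\big(a_{ij}(\widetilde X)\big)+\Lambda^{1/8}/m\quad\text{for all }j\ne i .$$
Otherwise go to the next level.

If no level stops, return $g^*(\overline X)$ from the last level. We show that, for small $\varepsilon$, this rule has excess risk at most $\varepsilon$. Its cost is asymptotically optimal up to a factor that tends to $1$ as $\eta\to0$.

### 3.3. Estimated drifts

Let $\mathcal B$ be a set of drift vectors that contains the true one and satisfies Assumption 2.1. Suppose that the Lipschitz constants and the numbers $|b_i(x_0)|$, $|a_i(x_0)|$ and $1/|a_{ij}(x_0)|$, $i\ne j$, are bounded over $\mathcal B$. Let $\widehat b\in\mathcal B$ be any estimator built from an independent learning sample of size $N$. Denote by $g_{\widehat b}$ the continuous-time plug-in classifier.

**Corollary 3.2.** *Run the procedure with $\widehat b$ in place of $b$, with $\eta=1/2$ and $\varepsilon=N^{-2}$. For $N$ large, its output $\widehat g$ satisfies*
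$$\mathbb P(\widehat g\ne g_{\widehat b})\le1/N,\qquad\mathbb E[\nu]\le C(\log N)^{3/2}.$$

Every bound on the expected excess risk of $g_{\widehat b}$ therefore holds for $\widehat g$, up to an additive $1/N$.

## 4. Case of constrained sampling rules

A rule is *chronological* if $t_1<t_2<\cdots$. It has *$k$ rounds* if its observations come in at most $k$ batches, where the size and the times of a batch depend only on the earlier batches and the seed.

**Theorem 4.1.** *For $n$ large, the following hold with positive constants $c,C$ independent of $n$.*

1. *Among rules with $\nu\le n$ almost surely, the infimum of the excess risk lies between $cn^{-2}$ and $Cn^{-2}$.*
2. *The same is true among chronological rules with $\mathbb E[\nu]\le n$.*
3. *For fixed $k$, among $k$-round rules with $\mathbb E[\nu]\le n$, it lies between $cn^{-2k}$ and $Cn^{-2k}(\log n)^{2k-2}$.*

*In 1 and 2, the upper bound is attained by applying $g^*$ to the linear interpolant of $n$ equidistant observations.*

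## 5. Example

Take $b_i(x)=\theta_i-x$ with $\theta_1<\dots<\theta_K$ and $p_i=1/K$. Then $a_{ij}=\theta_j-\theta_i$, and both assumptions hold. Given $Y=i$, the statistic $M=X_T-x_0+\int_0^TX_t\,dt$ has law $\mathcal N(\theta_iT,T)$. Moreover,
$$S_{ij}=(\theta_i-\theta_j)\Big(M-\frac{T(\theta_i+\theta_j)}2\Big),\qquad s_{ij}=\frac{|\theta_i-\theta_j|\,T^{3/2}}{\sqrt{12}} .$$
If $f_M$ is the mixture density of $M$, it follows that
$$\kappa=\frac{T^{3/2}}{\sqrt3}\sum_{i=1}^{K-1}f_M\Big(\frac{T(\theta_i+\theta_{i+1})}2\Big).$$
Model 1 of Denis *et al.* (2020) has $T=1$ and $\theta=(1,2,4)$. There $\kappa\approx0.242$, and $n^*(\varepsilon)/\log^{3/2}(1/\varepsilon)$ tends to approximately $0.114$.

## 6. Discussion

Theorem 3.1 is asymptotic. The remainders in its proof decay slowly, and the procedure has not been tuned for moderate $\varepsilon$. We count noiseless observations of the new path, and not those of the learning sample.

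Assumption 2.2 excludes some natural cases, such as $b_i(x)=-\theta_ix$ started at $0$. We have not closed the logarithmic gap in part 3 of Theorem 4.1. In higher dimension, Itô's formula does not remove the stochastic integral when the drift differences are not gradients, so that case needs a different analysis.

## 7. Proofs

The constants $c,C>0$ may depend on the model and on fixed auxiliary quantities such as $\eta$, $k$ or a compact set. We use two standard consequences of Gronwall's lemma. First, $\mathbb P(w>y)\le Ce^{-cy^2}$. Second, the oscillation of $X$ on an interval of length $h$ has $p$-th moment at most $C_ph^{p/2}$. On bounded subsets of $\mathcal X$, $Z$ is bounded above and away from zero.

### 7.1. Technical results

Fix $\delta,\alpha>0$ such that $|a_{ij}|\ge\alpha$ on $[x_0-\delta,x_0+\delta]$ for all $i\ne j$. A path is *confined up to $\tau$* if it stays in this interval during $[0,\tau]$.

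**Lemma 7.1.** *Let $x\in\mathcal X$, and let $e\ge0$ be continuous, nonzero, and vanish outside $(0,\tau)$. The set of $\xi$ such that $x+\xi e$ is confined up to $\tau$ is a compact interval, possibly empty. On it, for $i\neq j$, the derivative of $\xi\mapsto S_{ij}(x+\xi e)$ has constant sign and modulus at least $\alpha\int e$.*

*Proof.* The constraint is closed, bounded and convex in $\xi$. The derivative is $-\int a_{ij}(x+\xi e)\,e$. □

An *observed grid* $\Pi$ is the set of times read by a sampling rule that reads $X_T$, together with $0$. Let $\mathcal G$ be generated by these observations and the seed. Let $X^\Pi$ be the linear interpolant, and let $h\le T$ be a deterministic bound on the mesh. Put
$$\beta=X-X^\Pi,\qquad\bar w=w(X^\Pi)\le w,\qquad\rho=\max_i|S_i(X)-S_i(X^\Pi)| .$$
Under $\mathbb Q$ and given $\mathcal G$, $\beta$ consists of independent Brownian bridges on the cells. This follows by induction on the number of observations, since each new time is a function of the past ones.

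The seminorm $v$ satisfies $v(f)\le Ch\|f\|_\infty$. If $f$ equals $f_I$ on each cell $I$ and is supported by $l$ cells, Hölder's inequality gives
$$v(f)^2=\frac1{12}\sum_If_I^2|I|^3\ \ge\ \frac1{12\,l^2}\Big(\int|f|^{2/3}\Big)^3. \tag{7.1}$$
Since $a_i$ is Lipschitz and $\beta_T=0$,
$$\Big|S_i(X)-S_i(X^\Pi)+\int a_i(X^\Pi)\beta\Big|\le C\|\beta\|_2^2. \tag{7.2}$$
We have $|\Gamma(X)-\Gamma(X^\Pi)|\le2\rho$. If $g=g^*(X^\Pi)$ differs from $g^*(X)$, then $\Gamma(X)$, $\Gamma(X^\Pi)$ and the loss $\ell$ in (2.1) are all at most $2\rho$.

**Lemma 7.2.** *For $y\ge0$,*
$$\mathbb Q(\|\beta\|_2^2>Th+yh^2\mid\mathcal G)\le e^{-y},\qquad\mathbb Q(\rho\ge y\bar wh\mid\mathcal G)\le Ce^{-cy}. \tag{7.3}$$
*There is $c_0>0$ such that, for $q>1$ and every event $A$ depending on $X$ and the seed,*
$$\mathbb P(A\mid\mathcal G)\le C\,\mathbb Q(A\mid\mathcal G)^{1-1/q}\quad\text{on }\Omega_q=\{\bar wh\le c_0/q\}. \tag{7.4}$$
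*In particular, the second bound in (7.3) also holds under $\mathbb P$ on $\Omega_2$.*

*Proof.* The conditional covariance operator of $\beta$ has eigenvalues $\mu_l\le h^2/\pi^2$ with $\sum\mu_l\le Th/6$. Hence
$$\mathbb E_{\mathbb Q}\big[e^{\|\beta\|_2^2/h^2}\mid\mathcal G\big]=\prod_l(1-2\mu_l/h^2)^{-1/2}\le e^{T/h},$$
which gives the first bound. The integral in (7.2) is conditionally centered Gaussian with standard deviation at most $C\bar wh$, which gives the second.

It follows that $\mathbb E_{\mathbb Q}[e^{q\rho}\mid\mathcal G]\le C$ on $\Omega_q$ if $c_0$ is small. Since $e^{-\rho}\le Z(X)/Z(X^\Pi)\le e^\rho$, Bayes' formula yields
$$\mathbb P(A\mid\mathcal G)\le\mathbb E_{\mathbb Q}[e^\rho\mathbb 1_A\mid\mathcal G]\,\big/\,\mathbb E_{\mathbb Q}[e^{-\rho}\mid\mathcal G].$$
The Hölder and Jensen inequalities give (7.4). □

The next lemma uses Proposition 2.3, whose proof relies on Lemma 7.1 only.

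**Lemma 7.3.** *For $r,y\ge0$,*
$$\mathbb E[\bar w;\ \Omega_2,\ \Gamma(X^\Pi)\le r\bar w]\le C(r+h), \tag{7.5}$$
$$\mathbb E[\bar w;\ \Omega_2,\ \Gamma(X)\le r+2\rho,\ \rho\ge y\bar wh]\le C(r+h)e^{-cy}. \tag{7.6}$$

*Proof.* The event in (7.5) belongs to $\mathcal G$. On it, by Lemma 7.2, $\Gamma(X)\le(r+Ch)w$ with conditional probability at least $1/2$. Part 1 of Proposition 2.3 gives (7.5).

For (7.6), split according to $\rho/(\bar wh)\in[y+l,y+l+1)$, $l=0,1,\dots$. The $l$-th piece lies in the $\mathcal G$-event $\{\Gamma(X^\Pi)\le(r+4(y+l+1)h)\bar w\}$, and has conditional probability at most $Ce^{-c(y+l)}$. Apply (7.5) and sum over $l$. □

Finally, for a $\mathcal G$-measurable function $f$ with $v(f)>0$, write
$$\xi=\frac{\int f\beta}{v(f)},\qquad e(t)=\mathbb E_{\mathbb Q}[\xi\beta_t\mid\mathcal G],\qquad\beta=\xi e+\beta^\perp. \tag{7.7}$$
Under $\mathbb Q$, $\xi$ is standard normal and independent of $(\mathcal G,\beta^\perp)$. Also $\|e\|_2\le h$, $\|e\|_\infty\le\sqrt T$ and $\mathbb E_{\mathbb Q}[\|\beta^\perp\|_2^2\mid\mathcal G]\le Th/6$. If $f=\mathbb 1_{[0,\tau]}$ and $[0,\tau]$ is a union of $l$ cells, then $e\ge0$, $e$ vanishes outside $(0,\tau)$, and by (7.1)
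$$\int e=v(f)\ge\frac{\tau^{3/2}}{\sqrt{12}\,l}. \tag{7.8}$$

### 7.2. Proofs of Section 2

We prove Proposition 2.3 by cutting $\mathcal X$ into segments along which the score differences are monotone.

**Decomposition.** For $k\ge0$, let $\tau_k=T2^{-k}$, and let $e_k$ be the tent function of height $\sqrt{\tau_k}/2$ on $[0,\tau_k]$. By the Lévy–Ciesielski construction, under $\mathbb Q$ we have $X=X^k+\xi_ke_k$, where $\xi_k$ has the standard normal density $\varphi$ and is independent of $X^k$.

Let $A_k$ be the set of paths for which $k$ is the smallest index such that the path is confined up to $\tau_k$. These sets partition $\mathcal X$. Since $e_k$ vanishes after $\tau_k$, the set $I_k(y)=\{\xi:y+\xi e_k\in A_k\}$ is either empty or the interval of Lemma 7.1. For $F\ge0$,
$$\mathbb E[F(X)]=\sum_k\mathbb E_{\mathbb Q}\int_{I_k(X^k)}(FZ)(X^k+\xi e_k)\,\varphi(\xi)\,d\xi. \tag{7.9}$$
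Put $\Phi_k(y)=\tau_k^{-3/2}(\sup w)^2\sup Z$, with suprema over the segment $y+I_k(y)e_k$, and $\Phi_k(y)=0$ if the segment is empty. By Lemma 7.1, for $F=w\mathbb 1_{\{\Gamma\le rw\}}$ the inner integral in (7.9) is at most $Cr\Phi_k(X^k)$.

We claim that $\sum_k\mathbb E_{\mathbb Q}\Phi_k(X^k)<\infty$. On a nonempty segment, $w\le C(1+\sup_{[\tau_k,T]}|X|)$ and $Z\le C\sum_iM_{ik}$, where $M_{ik}$ is the Girsanov density of the drift $b_i(x)\mathbb 1_{\{t>\tau_k\}}$. For $k\ge1$, the segment is nonempty only if $|X_t-x_0|>\delta$ for some $t\in[\tau_k,2\tau_k]$. Under $M_{ik}\cdot\mathbb Q$, this event has probability $O(\tau_k^5)$, and $w$ has a fourth moment bounded uniformly in $k$. The Cauchy–Schwarz inequality gives $\mathbb E_{\mathbb Q}\Phi_k(X^k)\le C\tau_k$. This proves the claim and part 1.

**Part 3.** By the claim and tightness, there are $k_0$ and a compact set $\mathcal C$ such that the terms with $k>k_0$ or $X^k\notin\mathcal C$ contribute as little as we wish to $\sum_k\mathbb E_{\mathbb Q}\Phi_k(X^k)$. Let $\mathcal K$ be the set of paths $y+\xi e_k$ confined up to $\tau_k$, with $k\le k_0$ and $y\in\mathcal C$. It is compact, and part 3 follows from (2.2) and (7.9).

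**Existence of the limits.** Fix a segment that is not reduced to a point. By Lemma 7.1, $\Gamma$ has finitely many zeros on it. Outside any neighborhood of these zeros, $1/D$ and $H$ are bounded.

Consider a zero $x=y+\xi_0e_k$ and one side of it within the segment. On that side, near $\xi_0$, $g^*$ has a constant value $i$. Let $J$ be the set of $j\ne i$ with $S_{ij}(x)=0$, and put $d_j=\int a_{ij}(x)e_k\ne0$. As $\xi\to\xi_0$ from that side,
$$\frac{|\xi-\xi_0|}{D(y+\xi e_k)}\to\max_{j\in J}\frac{s_{ij}(x)}{|d_j|},\qquad|\xi-\xi_0|\,H(y+\xi e_k)\to\int_0^T\max_{j\in J}\frac{\psi_{ij}(x,t)}{|d_j|}\,dt. \tag{7.10}$$
Take $F=r^{-1}\mathbb 1_{\{D\le r\}}$ or $F=r^{-1}\mathbb 1_{\{H\ge1/r\}}$ in (7.9). As $r\to0$, the inner integral converges to the sum, over zeros and sides, of $Z(x)\varphi(\xi_0)$ times the corresponding limit in (7.10). By (2.2) it is dominated by $C\Phi_k$. So both limits in part 2 exist and are finite.

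**Equality of the limits.** The function $\psi_{ij}$ is homogeneous of degree one in $|a_{ij}|$. The two limits in (7.10) therefore agree if the functions $t\mapsto a_{ij}(x_t)$, $j\in J$, are proportional. We show that this holds on almost every segment.

Take another tent $e'$ of the Lévy–Ciesielski basis, with coefficient $\xi'$, and fix all coefficients other than $(\xi_k,\xi')$. The zeros of the $C^1$ map $(\xi_k,\xi')\mapsto(S_{ij},S_{il})$ at which its Jacobian is nonzero are isolated. They thus occur for only countably many values of $\xi'$. By Fubini's theorem, on almost every segment and for all $j,l\in J$, the function $d_ja_{il}(x)-d_la_{ij}(x)$ is orthogonal to every tent. The tents span a dense subspace of $L^2$, so this function vanishes.

**Positivity.** Since $g^*$ is not constant and $\mathcal X$ is connected, $\Gamma(x^\circ)=0$ for some $x^\circ$. Choose $\tau=T2^{-k}$, $k\ge1$, such that $|x^\circ_t-x_0|\le\delta/4$ on $[0,2\tau]$. Let $e^\circ$ be the basis tent on $[\tau,2\tau]$. Decompose $X=X'+\zeta e^\circ$ and $x^\circ=y^\circ+\zeta^\circ e^\circ$ as above.

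By Lemma 7.1, the scores have distinct derivatives at $x^\circ$ in the direction $e^\circ$. For small $\gamma>0$, the two paths $y^\circ+(\zeta^\circ\pm\gamma)e^\circ$ therefore have unique and different best classes. This persists when $y^\circ$ is replaced by any $y$ in a small ball $\mathcal O$ around it, and $\mathbb Q(X'\in\mathcal O)>0$. For such $y$, the Lipschitz function $\zeta\mapsto\Gamma(y+\zeta e^\circ)$ has a zero within $\gamma$ of $\zeta^\circ$.

Let $\mathcal U=\{y+\zeta e^\circ:y\in\mathcal O,\ |\zeta-\zeta^\circ|\le2\gamma\}$. This set is bounded, and we may assume that its paths stay within $\delta/2$ of $x_0$ on $[0,2\tau]$. For $r\le1$, we obtain
$$\mathbb Q(X\in\mathcal U,\ \Gamma\le r\mid X')\ge cr\quad\text{on }\{X'\in\mathcal O\}. \tag{7.11}$$
On $\mathcal U$, both $Z$ and the $s_{ij}$ are bounded away from zero. Hence $\kappa>0$. □

### 7.3. Proofs of Section 3

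#### 7.3.1. Proof of Theorem 3.1: lower bound

The following lemma shows that an accurate rule rarely stops early near the decision boundary.

**Lemma 7.4.** *Let $\mathcal K\subset\mathcal X$ be compact and $\eta\in(0,1]$. There are $z_0,c,C$ such that, for every sampling rule and all real $m,z$ with $z_0\le z\le\sqrt m$,*
$$\mathbb P\big(\nu\le m,\ X\in\mathcal K,\ D\le z/m\big)\le Cm\,e^{(1+\eta)z^2/2}\,\mathcal E(g)+Ce^{-cz}/m .$$

*Proof.* Choose $\theta>0$ with $(1+7\theta)^2\le1+\eta$. After the rule stops, observe in addition the regular grid with $\lceil\theta m\rceil$ cells, without changing $g$. The resulting grid $\Pi$ has mesh at most $h=T/(\theta m)$. On $\{\nu\le m\}$ it has at most $(1+2\theta)m$ cells, provided $z_0$, and hence $m$, is large.

Let $\mathcal K'$ be the closure of the set of all linear interpolants of paths of $\mathcal K$. It is compact by the Arzelà–Ascoli theorem. On it, the $s_{ij}$ are uniformly continuous and bounded above and away from zero. Consider the $\mathcal G$-event
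$$A=\big\{\nu\le m,\ X^\Pi\in\mathcal K',\ S_{gj}(X^\Pi)\le(1+\theta)s_{gj}(X^\Pi)\,z/m\ \text{ for some }j\ne g\big\}.$$

If $D\le z/m$, then $S_{gj}(X)\le s_{gj}(X)z/m$ for some $j\ne g$. This is the definition of $D$ when $g=g^*$, and otherwise $j=g^*$ works. Moreover $\|X-X^\Pi\|_\infty\to0$ uniformly on $\mathcal K$ as $m\to\infty$. On the event of the lemma, therefore, either $A$ holds, or $\rho\ge cz/m$ and $\Gamma\le Cz/m$. Since $\bar w$ is bounded on that event, (7.6) bounds the probability of the second case by $Ce^{-cz}/m$.

It remains to bound $\mathbb P(A)$. On $A$, take the smallest admissible $j$, and put $f=a_{gj}(X^\Pi)$ and $s=s_{gj}(X^\Pi)$. By equicontinuity, $f$ is within $o(1)$ of a function constant on each cell, uniformly as $m\to\infty$. So (7.1) gives, for $z_0$ large,
$$v(f)\ge\frac s{(1+2\theta)m}-o(1/m)\ge\frac s{(1+3\theta)m}.$$
Use the decomposition (7.7), and consider the event
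$$B=\{(1+6\theta)z\le\xi\le(1+6\theta)z+1,\ \|\beta^\perp\|_2^2\le Th\}.$$
For $z\ge1/\theta$, independence and Markov's inequality give $\mathbb Q(B\mid\mathcal G)\ge ce^{-(1+\eta)z^2/2}$.

On $A\cap B$ we have $\|\beta\|_2^2\le C(z^2h^2+h)\le C/m$. By (7.2), for $z_0$ large,
$$S_{gj}(X)\le\frac{sz}m\Big(1+\theta-\frac{1+6\theta}{1+3\theta}\Big)+\frac Cm\le-\frac1m .$$
Also by (7.2), $Z(X)\ge c$ on $A\cap B$. Then (2.1) yields
$$\mathcal E(g)\ge\frac cm\,e^{-(1+\eta)z^2/2}\,\mathbb Q(A).$$
Finally $\mathbb P(A)\le\mathbb E_{\mathbb Q}[Z(X^\Pi)e^\rho;A]\le C\,\mathbb Q(A)$ by (7.3). □

Now let $\mathcal E(g)\le\varepsilon=e^{-\Lambda}$. Fix $\eta$ small and take $\mathcal K$ from part 3 of Proposition 2.3. For real $m\in[\Lambda^2,e^{(1/2-\eta)\Lambda}]$, define $z>0$ by
$$(1+\eta)z^2/2=(1-\eta)\Lambda-2\log m .$$
Then $\eta\Lambda\le z^2\le2\Lambda$, so Lemma 7.4 applies for $\Lambda$ large. Its bound is at most $C(e^{-\eta\Lambda}+e^{-cz})/m=o(z/m)$, uniformly in $m$ and in the rule. Since $z/m\to0$ uniformly, Proposition 2.3 gives $\mathbb P(\nu>m)\ge(\kappa-2\eta)z/m$ on this range.

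Integrating in $m$, with the substitution $m=e^{u\Lambda}$, we get
$$\liminf_{\varepsilon\to0}\frac{n^*(\varepsilon)}{\Lambda^{3/2}}\ge(\kappa-2\eta)\int_0^{1/2-\eta}\sqrt{\frac{2(1-\eta-2u)}{1+\eta}}\,du .$$
The right-hand side tends to $\sqrt2\,\kappa/3$ as $\eta\to0$. □

#### 7.3.2. Proof of Theorem 3.1: upper bound

Let $m_-$ and $m_+$ be the first and last levels. There are $O(\Lambda)$ levels, and $z(m)^2\le4\Lambda$. A level uses no observation from other levels, so we may define its two grids whether or not it is reached. If it does not refine, the second grid is taken equal to the first. Both are observed grids with $h=T/m$. All $o(\cdot)$ terms below are deterministic and uniform in $m$ as $\Lambda\to\infty$.

Let $\mathcal N$ be the event that $w>\Lambda^{2/3}$, or that $\rho>\Lambda^2/m$ for one of the grids of some level $m$. When $w\le\Lambda^{2/3}$, we have $\bar wh\le T\Lambda^{-1/3}$, so $\Omega_q$ holds for any fixed $q$ and large $\Lambda$. Lemma 7.2 gives
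$$\mathbb P(\mathcal N)\le Ce^{-c\Lambda^{4/3}},$$
which is smaller than any power of $\varepsilon$.

**Risk.** Let $F_m$ be the event that the test of level $m$ accepts a label $i\ne g^*(X)$. Condition on the refined grid of that level. By (7.2), on $F_m$ either $\int a_{ij}(\widetilde X)\beta\ge z(m)\,v(a_{ij}(\widetilde X))$ for some $j\ne i$, or $C\|\beta\|_2^2\ge\Lambda^{1/8}/m$. Since $m\ge\Lambda$, the second case is covered by (7.3) with $y=2\Lambda$. Thus $\mathbb Q(F_m\mid\mathcal G)\le Ke^{-z(m)^2/2}$, and (7.4) with $q=2/\eta$ gives
$$\mathbb P(F_m\mid\mathcal G)\le Cm^2e^{-(1+\eta)\Lambda}\quad\text{on }\Omega_q .$$
Outside $\mathcal N$, $F_m$ also implies the $\mathcal G$-event $\{\Gamma(\widetilde X)\le2\Lambda^2/m\}$. By (7.5),
$$\mathbb P(F_m\setminus\mathcal N)\le C\Lambda^2m\,e^{-(1+\eta)\Lambda}.$$

Outside $\mathcal N$, the default output differs from $g^*$ only if $\Gamma\le2\Lambda^2/m_+$. The probability of this event obeys the same bound with $m=m_+$. In each case the loss is at most $2\Lambda^2/m$. Summing over levels gives, for small $\varepsilon$,
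$$\mathcal E(g)\le C\Lambda^5e^{-(1+\eta)\Lambda}+\mathbb P(\mathcal N)\le\varepsilon,\qquad\mathbb P(g\ne g^*)\le\sqrt\varepsilon. \tag{7.12}$$

**When a level stops.** Call level $m$ *good* if $X$ oscillates by at most $m^{-1/3}$ on each pilot cell and $\rho\le\Lambda^{1/8}w/m$ for both grids. We need two facts.

*(a) Outside $\mathcal N$, level $m$ stops if $\Gamma\ge3\Lambda^2/m$.* Indeed, both interpolants then have the same best class as $X$, with gap at least $\Lambda^2/m$. The thresholds in steps 1 and 3 are $O(\Lambda^{7/6}/m)$.

*(b) A good level that refines stops, and then*
$$\int\lambda\le(1+o(1))H+o(1)\,w/\Gamma,\qquad\max(H,w/\Gamma)\le m. \tag{7.13}$$

To prove (b), note that $w(\overline X)\ge w/2$, so $\Gamma(\overline X)\ge\Lambda^{1/4}w/(2m)$. The score errors are negligible in comparison. Hence $i=g^*(X)$, and both $S_{ij}(X)$ and $S_{ij}(\widetilde X)$ equal $(1+o(1))S_{ij}(\overline X)$.

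Each pilot cell $I$ is split into at least $(1+\eta)z(m)\int_I\psi_{ij}(\check X,t)\,dt/S_{ij}(\overline X)$ parts. Substituting this in the equality of (7.1) gives
$$z(m)\,v(a_{ij}(\check X))\le S_{ij}(\overline X)/(1+\eta).$$
Moreover, since $\|\widetilde X-\check X\|_\infty\le m^{-1/3}$ and $m\ge\Lambda$,
$$z(m)\,v\big(a_{ij}(\widetilde X)-a_{ij}(\check X)\big)\le C\Lambda^{1/2}m^{-4/3}\le C\Lambda^{1/6}/m=o(\Gamma(\overline X)).$$
So the test accepts. The first bound in (7.13) follows from $|\psi_{ij}(\check X,t)-\psi_{ij}(X,t)|\le Cwm^{-1/9}$. The second follows from (2.2) and $w/\Gamma\le Cm\Lambda^{-1/4}$.

**Cost.** Level $m$ uses at most $m$ observations, plus $(1+\eta)z(m)\int\lambda$ if it refines. In that case $\int\lambda\le Cw(\overline X)/\Gamma(\overline X)\le Cm\Lambda^{-1/4}$. A level therefore never costs more than $C\Lambda^{1/4}m$. The event $\mathcal N$ contributes $o(1)$ to $\mathbb E[\nu]$, and the first level contributes $O(\Lambda^{5/4})$.

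By (a), outside $\mathcal N$ a level $m>m_-$ is reached only if $\Gamma\le6\Lambda^2/m$. Apply (7.6), or Lemma 7.2 when $m=m_-$, together with the moment bound on oscillations. This gives
$$\mathbb P(\mathcal N^c,\ m\text{ is reached and is not good})\le C\frac{\Lambda^2}me^{-c\Lambda^{1/8}}+\frac C{m^4}\le\frac C{m\Lambda^3}.$$
Levels that are not good, and their immediate successors, thus contribute $o(1)$ in total.

Any remaining level $m$ that is reached is good and has a good predecessor. By (b), that predecessor did not refine, so $\Gamma\le6\Lambda^{1/4}w/m$. By part 1 of Proposition 2.3, the pilots of these levels cost on average at most $\sum_mm\cdot C\Lambda^{1/4}/m=O(\Lambda^{5/4})$. Again by (b), at most one of these levels refines.

Put $\Lambda'=(1+2\eta)\Lambda$ and $\bar z(y)=(2\Lambda'-4\log^+y)_+^{1/2}$. From (7.13),
$$\mathbb E[\nu]\le(1+\eta+o(1))\,\mathbb E[H\bar z(H)]+o(\Lambda^{1/2})\,\mathbb E[\min(w/\Gamma,m_+)]+O(\Lambda^{5/4}). \tag{7.14}$$
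Proposition 2.3 gives $\mathbb E[\min(w/\Gamma,m_+)]=O(\Lambda)$, and $\mathbb E[H;H\le y]\le(\kappa+\eta)\log y+C$ for $y\ge1$. Hence
$$\mathbb E[H\bar z(H)]=\int_0^{\sqrt{2\Lambda'}}\mathbb E\big[H;\ H\le e^{\Lambda'/2-u^2/4}\big]\,du\le(\kappa+\eta)\frac{\sqrt2}3\Lambda'^{3/2}+O(\Lambda^{1/2}).$$
Let $\varepsilon\to0$ and then $\eta\to0$. This proves the upper bound. The second form of the theorem follows by monotone inversion. □

#### 7.3.3. Proof of Corollary 3.2

Condition on the learning sample. Compute the scores and the functionals of Section 2.3 with $\widehat b$, but keep the true density $Z$. The constants $\delta$ and $\alpha$ can be chosen uniformly over $\mathcal B$.

The proof of part 1 of Proposition 2.3 uses the scores only through Lemma 7.1, and $Z$ only through the bound on $\Phi_k$. It therefore still applies. The bounds (7.3) hold for both drift vectors, and (7.4) concerns only the true one. Hence Lemma 7.3 also holds, with uniform constants.

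These are the only inputs to the second bound in (7.12) and to (7.14). In the last step of Section 7.3.2, use instead $\mathbb E[H;H\le y]\le C(1+\log y)$, which follows from (2.2) and part 1 of Proposition 2.3. □

### 7.4. Proofs of Section 4

**Upper bounds.** On a regular grid of step $h$, let $g=g^*(X^\Pi)$. Integrating (7.6) over $y$ with $r=0$ gives
$$\mathcal E(g)\le2\,\mathbb E[\rho;\ \Omega_2,\ \Gamma\le2\rho]+\mathbb P(\Omega_2^c)\le Ch^2. \tag{7.15}$$
This proves the upper bounds in parts 1 and 2.

For part 3, round $j$ reads the regular grid with $m_j=n\lfloor n/\log n\rfloor^{j-1}$ cells. It returns $g^*(X^\Pi)$ if $j=k$ or if $\Gamma(X^\Pi)>L\bar w\log n/m_j$. For a large constant $L$, Lemma 7.2 shows that an early output differs from $g^*$ with probability $O(n^{-2k})$. By (7.5), round $j+1$ takes place with probability $O(\log n/m_j)$, so $\mathbb E[\nu]=O(n)$. By (7.15), the last round contributes $O(m_k^{-2})$ to the excess risk. It remains to rescale $n$ by a constant.

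**Lower bounds in parts 1 and 3.** Choose a compact $\mathcal K$ such that $G_r=\{D\le r,\ X\in\mathcal K\}$ has probability at least $\kappa r/2$ for small $r$. Lemma 7.4, with $\eta=1$ and $z$ a large constant, gives for large $m$
$$\mathbb P(G_{z/m},\ \nu\le m)\ge\frac{\kappa z}{4m}\quad\Longrightarrow\quad\mathcal E(g)\ge cm^{-2}. \tag{7.16}$$
Taking $m=n$ proves part 1.

For part 3, let $\nu_j$ be the number of observations after round $j$, with $\nu_0=0$. Choose $\tau>0$ such that all paths of $\mathcal K$ are confined up to $\tau$. Let $\Pi$ be the grid after round $j$, with $\tau$ and $T$ added. Then $\nu_{j+1}$ is $\mathcal G$-measurable.

On $G_r$, some $|S_{il}|$ with $i\ne l$ is at most $Cr$. Apply Lemma 7.1 in the direction $e$ of (7.7)–(7.8). This gives $\mathbb Q(G_r\mid\mathcal G)\le Cr(\nu_j+1)$. The same bound holds under $\mathbb P$. Indeed $Z\le C$ on $\mathcal K$, and on $\{\bar w\le\sup_{\mathcal K}w\}$ Jensen's inequality and (7.3) give $\mathbb E_{\mathbb Q}[Z\mid\mathcal G]\ge c$. Consequently,
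$$\mathbb P\big(G_r,\ \nu_{j+1}+1>Ln(\nu_j+1)\big)\le Cr\,\frac{\mathbb E[\nu_{j+1}+1]}{Ln}\le\frac{Cr}L .$$
Sum over $j<k$ and take $L$ large. We obtain $\mathbb P(G_r,\ \nu\le(Ln)^k)\ge\kappa r/4$ for all small $r$. Now apply (7.16) with $m=(Ln)^k$.

**Lower bound in part 2.** Take $\tau$, $\mathcal O$, $\mathcal U$ and $X'$ as in (7.11). Let $\nu'$ be the number of observations in $[0,\tau]$. Since the rule is chronological, these observations, with $\tau$ and $T$ added, form an observed grid. Define $\xi$ and $e$ by (7.7) with $f=\mathbb 1_{[0,\tau]}$. Both $\nu'$ and $\xi$ are functions of the seed and of $X'$. Changing $\xi$ alone changes no observation of the rule, and hence does not change $g$.

We have $\mathbb P(\nu'>Ln)\le1/L$, and $\mathbb Q$ is absolutely continuous with respect to the law of $X$. So there is a constant $L$, independent of $n$ and of the rule, such that
$$\mathbb Q(X'\in\mathcal O,\ \nu'\le Ln,\ |\xi|\le L)\ge c .$$
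By (7.11), for $u\in(0,1]$ the event
$$B=\{X\in\mathcal U,\ \Gamma\le u/n,\ \nu'\le Ln,\ |\xi|\le L\}$$
satisfies $\mathbb Q(B)\ge cu/n$.

On $B$, some $j\ne g$ has $S_{jg}\ge-u/n$. Shifting $\xi$ by $\pm\delta/(2\sqrt T)$ keeps the path confined up to $\tau$. By Lemma 7.1 and (7.8), one of the two shifts increases $S_{jg}$ by at least $c_1/n$, where $c_1\le1$ does not depend on $u$. Take $u=c_1/2$.

One fixed sign works on at least half of $B$ in $\mathbb Q$-measure. Since $|\xi|\le L$, the shift changes the Gaussian density of $\xi$ by a bounded factor. So, with $\mathbb Q$-probability at least $c/n$, the path lies in a fixed bounded set and $S_{g^*}-S_g\ge c_1/(2n)$. By (2.1), $\mathcal E(g)\ge cn^{-2}$. □
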